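\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\F}{\mathcal F}
\newcommand{\Q}{\mathcal Q}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Multiply Robust and Efficient Instrumented Difference-in-Differences under Weak Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Instrumented difference-in-differences estimates a causal effect by dividing a difference in outcome trends by a difference in exposure trends, and the latter is often small. The existing efficiency theorem holds this denominator fixed and requires products of nuisance estimation errors to be $o_p(n^{-1/2})$. We remove both requirements. We construct an estimator that is asymptotically normal and attains the efficiency bound whenever the concentration parameter diverges, however slowly, and any one of three sets of Donsker working models is correct. The other nuisance functions need no smoothness or other structure. For arbitrary working models we prove a finite-sample error bound, which is matched by a lower bound in the worst case over models. These bounds determine the minimax rate jointly in the sample size, the strength of the instrument, and the approximation error and complexity of each model.
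\end{abstract}

\section{Introduction}

When an exposure is confounded by unmeasured variables, its effect can sometimes be recovered from an encouragement that makes the exposure spread faster in one group than in another. This is the instrumented difference-in-differences (DID) design of Ye et al.\ (2020, 2023). Their main theorem concerns an estimator built from the efficient influence function. It is consistent if one of three sets of nuisance models is correct, and efficient if certain products of nuisance estimation errors are $o_p(n^{-1/2})$. Related estimators have since been developed for structural mean models (Vo et al., 2024), policy learning (Zhao and Cui, 2025) and staggered designs (Raaschou-Pedersen, 2026).

That theorem leaves two gaps. First, with nonparametric models its multiple robustness does not extend to inference. If one factor in a product does not vanish, the bound is no better than the slow rate of the other factor. Second, the difference in exposure trends is held fixed as the sample grows, although it is often small. In the smoking application of Ye et al.\ (2020), the first-stage $F$ statistics range from about 14 to 47 with more than 20,000 survey respondents in each comparison. A small denominator magnifies nuisance errors, so the second difficulty aggravates the first. Kang (2023) addresses weak identification in this design under a linear model.

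The first gap has been studied extensively for unconfounded exposures. Benkeser et al.\ (2017) and van der Laan et al.\ (2024) obtain doubly robust inference under extra conditions on the fitted nuisance functions. Higher-order influence functions exploit H\"older smoothness (Liu et al., 2017). Balancing weights give root-$n$ inference from one correct function class (Hirshberg and Wager, 2021; Gu et al., 2026). Closest to our work, Gu (2026) and Hu and Simchi-Levi (2026) find the minimax rate in the partially linear model in terms of the approximation errors and complexities of two classes. These results involve no weak first stage. Balancing also does not transfer directly to a confounded exposure. The weights would depend on each subject's own exposure, which is the source of many-instrument bias (Bekker, 1994).

In this article we close both gaps with one estimator. It evaluates the usual influence function at nuisance values that are forecast one subject at a time. Under any one of three sets of Donsker models, it is efficient as soon as the concentration parameter $\kappa^2$ diverges. When $\kappa^2$ stays bounded, no estimator is uniformly consistent. We also find the minimax rate, which shows that weak identification affects the nuisance models unequally. The models that adjust for covariates may have complexity of order $\sqrt n$ at any instrument strength, whereas the corresponding limit for the models of effect heterogeneity and of the exposure trend is $\kappa$.

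Section~\ref{sec:setup} reviews the design and the existing theorem. Section~\ref{sec:est} presents the estimator, its error bound and its limiting distribution. Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:disc} discusses limitations. All proofs are in the supplementary materials.

\section{Instrumented DID: Setup, Identification, Instrument Strength}
\label{sec:setup}

The data are $n$ independent copies of $O=(T,Z,X,D,Y)$, with binary time $T$, binary instrument $Z$, Euclidean covariates $X$, binary exposure $D$ and real outcome $Y$. Potential exposures and outcomes are written $D_t^{(z)}$ and $Y_t^{(d)}$. Call $G=(T,Z)$ the cell. For $g=(t,z)$ and $J\in\{Y,D\}$, put $\chi_g=(2t-1)(2z-1)$ and
\[
\pi_g(x)=P(G=g\mid X=x),\quad \mu_{Jg}(x)=E(J\mid G=g,X=x),\quad \delta_J=\sum_g\chi_g\mu_{Jg}.
\]
An added subscript $0$ marks a true value. We keep the identification conditions of Ye et al.\ (2020).

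\begin{assumption}\label{a:id}
(a) (sampling) $D=D_T^{(Z)}$, $Y=Y_T^{(D)}$, every $\pi_{g0}(X)$ is positive, and $T$ is independent of the potential exposures and outcomes given $(Z,X)$.\\
(b) (instrument) $\delta_{D0}(X)\ne0$, and $Z$ is independent of $(D_t^{(0)},D_t^{(1)},Y_1^{(0)}-Y_0^{(0)},Y_t^{(1)}-Y_t^{(0)};\,t=0,1)$ given $X$.\\
(c) (effects) Given $X$, the effect $Y_t^{(1)}-Y_t^{(0)}$ is uncorrelated with $D_t^{(1)}-D_t^{(0)}$ for each $t$, and its mean $\beta_0(X)$ does not depend on $t$.
\end{assumption}

By their Proposition 1, $\beta_0=\delta_{Y0}/\delta_{D0}$. Given a subvector $V$ of $X$, a weight $w\geq0$ and a working model $\beta(v;\psi)$, the target $\psi_0$ minimizes $E[w(V)\{\beta_0(X)-\beta(V;\psi)\}^2]$. A constant model with $w=1$ gives the average treatment effect. Let $q(v;\psi)=w(v)\partial\beta(v;\psi)/\partial\psi$ and
\[
\phi_0=\beta_0(X)+\frac{\chi_G}{\pi_{G0}(X)\delta_{D0}(X)}\big[Y-\mu_{YG0}(X)-\beta_0(X)\{D-\mu_{DG0}(X)\}\big].
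\]
By their Theorem 1, the efficient influence function in the nonparametric model is $M^{-1}\varphi(\psi_0)$, where $\varphi(\psi)=q(V;\psi)\{\phi_0-\beta(V;\psi)\}$ and $M=-\partial E\varphi(\psi)/\partial\psi^T$ at $\psi_0$. Their Theorem 2 states that, under a Donsker condition and a fixed law, the estimator $\tilde\psi$ with estimated nuisance functions satisfies
\begin{equation}\label{eq:ye}
\begin{split}
\|\tilde\psi-\psi_0\|=O_p\big\{n^{-1/2}&+\|\hat\pi-\pi_0\|_2(\|\hat\mu_Y-\mu_{Y0}\|_2+\|\hat\mu_D-\mu_{D0}\|_2)\\
&+\|\hat\delta_Y/\hat\delta_D-\beta_0\|_2\|\hat\mu_D-\mu_{D0}\|_2\big\},
\end{split}
\end{equation}
and is efficient if the products are $o_p(n^{-1/2})$.

We allow the exposure trends to be nearly parallel. Throughout, $N$ denotes a standard normal variable or vector, and $L\geq8$ is a fixed constant.

\begin{assumption}\label{a:reg}
There is a scale $\lambda\in(0,1]$, which may depend on $n$, such that almost surely:\\
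(a) (strength) $\lambda\le|\delta_{D0}(X)|\le L\lambda$.\\
(b) (bounds) $\pi_{g0}(X)\geq1/L$, $|\beta_0(X)|\le L$ and $|E(Y\mid G,D,X)|\le L$.\\
(c) (tails) The error $\varepsilon=Y-E(Y\mid G,D,X)$ satisfies $E\{f(\varepsilon)\mid G,D,X\}\le Ef(LN)$ for all convex $f$.
\end{assumption}

Under Assumption~\ref{a:reg}(a), $\kappa^2=n\lambda^2$ plays the role of the concentration parameter (Stock et al., 2002), and the standard deviation of the average of $\phi_0$ is $O(1/\kappa)$. A fixed $\lambda$ is the setting of (\ref{eq:ye}), whose proof also uses bounds like those in Assumption~\ref{a:reg}(b). Assumption~\ref{a:reg}(c) is a form of sub-Gaussianity. For large enough $L$, it holds for bounded errors and for normal errors with bounded variance. The law of $X$ is unrestricted.

\section{Estimation and Inference}
\label{sec:est}

\subsection{Working models}

Write $\star$ for the cell $(1,1)$. We use five groups of nuisance functions,
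\[
\pi=(\pi_g),\quad b=(\mu_{Dg},\mu_{Yg}:g\ne\star),\quad \gamma=\delta_D/\lambda,\quad \beta=\delta_Y/\delta_D,\quad s=\operatorname{sign}(\delta_D).
\]
The separation of baseline regressions from contrasts follows Wang and Tchetgen Tchetgen (2018) and Ye et al.\ (2023). For each group $u$ the analyst specifies a class $\F_u$ of functions of $x$ bounded by $L$. Members of $\F_s$ take values $\pm1$. The default $\F_s=\{-1,1\}$ says that the encouragement acts in the same direction at all covariate values. To avoid measurability questions we take the classes to be countable, so a separable class is represented by a dense subset.

Two numbers describe each class. The approximation error is $a_u=\inf_{f\in\F_u}\|f-u_0\|_2$, maximized over the components of the group. We call the class correct if $a_u=0$. To define the second number, let $\Gamma(A)=E\sup_{a\in A}|a^TN|$ for $A\subset\mathbb R^n$, and
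\[
H(A)=\inf\{\log|A_1|+\Gamma(A_2):A\subset A_1+A_2,\ A_1\text{ finite}\}.
\]
Complexity measures of this type are studied by Mourtada (2023). Let $\Q$ be a finite set of functions of $x$, bounded by 1 and including the constant 1. For the average treatment effect, $\Q=\{1\}$. Put $\lambda_\pi=\lambda_b=1$ and $\lambda_\gamma=\lambda_\beta=\lambda_s=\lambda$, and define
\[
k_u=\log(e|\Q|)+H\big(\{\lambda_u(f(X_i))_{i\le n}:f\in\F_u\}\big),\qquad r_u^2=\frac{Ek_u}{n\lambda_u^2},\qquad \eps_u=a_u+r_u .
\]
Thus $\pi$ and $b$ are learned with sample size $n$, and the other groups with effective sample size $\kappa^2$. For a finite class, $k_u\le\log(e|\Q||\F_u|)$.

\subsection{A sequentially calibrated estimator}

All covariates are read first. The other variables are then revealed one subject at a time, and a forecast $p_i$ is issued before subject $i$ is seen. Forecasts belong to the compact convex set $\mathcal P$ of laws of $(T,Z,D,Y)$ on $\Omega=\{0,1\}^3\times\{-L,L\}$ that give each cell probability at least $1/L$.

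A forecast determines numbers $\pi_g$, $\mu_{Jg}$ and $\eta_J=\delta_J/\lambda$. Writing $[x]_c$ for truncation to $[-c,c]$, we also set
\[
\gamma=[\eta_D]_{L^2+1},\quad s=[\eta_D]_1,\quad \iota=\frac{\gamma}{\max(\gamma^2,1/4)},\quad \beta=\iota[\eta_Y]_{L^2+1},\quad \xi_J=\big[\eta_J-[\eta_J]_{L^2}\big]_1 .
\]
Truncation is needed because Assumption~\ref{a:reg}(a) is not preserved by mixing and so cannot be built into $\mathcal P$. The quantities $\xi_J$ flag trends that are too large. We give them true value $0$, class $\{0\}$ and scale $\lambda_\xi=\lambda$. The components of $(\pi,b,\gamma,\beta,s,\xi)$ are the 15 \emph{coordinates} of a forecast. Each inherits $\F_u,\lambda_u,k_u,a_u,r_u$ from its group.

The basic residuals are
\[
e_{\pi_g}=I(G=g)-\pi_g,\qquad e_{\mu_{Jg}}=I(G=g)(J-\mu_{Jg})/\pi_g .
\]
Let $\mathcal W=\{\iota^j\beta^k:j=0,1,2;\ k=0,1\}$. Let $\mathcal E$ be the finite set of products of a basic residual with $\nu$ or $\nu/\pi_{g'}$, where $\nu\in\mathcal W$ and $g'$ is any cell. Set $\theta=1/(400L^3)$. For $e\in\mathcal E$ and a set $U$ of one or two coordinates, define
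\begin{align*}
\ell_{e,U}=\sup_{q\in\Q,\,f_u\in\F_u}\bigg(&\Big|\sum_iq(X_i)e(p_i,O_i)\prod_{u\in U}\{f_u(X_i)-u(p_i)\}\Big|\\
&-\theta\sum_{u\in U}\lambda_u\sum_i\{f_u(X_i)-u(p_i)\}^2\bigg)_+ .
\end{align*}
This is large when the working classes reveal a pattern in the residuals. The total loss is
\[
\ell=\sum_{e,U}\frac{\ell_{e,U}}{\sum_{u\in U}k_u/\lambda_u}.
\]

Regard $\Phi_n=\ell$ as a function of $(p_1,O_1,\dots,p_n,O_n)$ with the covariates fixed. For a history $\mathbf h$ of $i-1$ subjects and $o=(t,z,d,y)\in\Omega$, define backwards
\[
\Psi_i(\mathbf h,p,o)=E\,\Phi_i\{\mathbf h,p,(t,z,d,y+LN)\},\qquad \Phi_{i-1}(\mathbf h)=\max_{p\in\mathcal P}\sum_op(o)\Psi_i(\mathbf h,p,o).
\]
At the observed history, let $p_i\in\mathcal P$ be the lexicographically smallest solution of
\begin{equation}\label{eq:vi}
\sum_o\{p(o)-p_i(o)\}\Psi_i(\mathbf h,p_i,o)\le0\quad\text{for all }p\in\mathcal P .
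\end{equation}
Lemma~\ref{l:cal} shows that a solution exists. Finally, evaluate at $(p_i,O_i)$ the pseudo-outcome
\[
\hat\phi_i=\beta+\frac{\iota\,\chi_G}{\lambda\pi_G}\{Y-\mu_{YG}-\beta(D-\mu_{DG})\},
\]
and let $\hat\psi$ minimize $\sum_iw(V_i)\{\hat\phi_i-\beta(V_i;\psi)\}^2$. The procedure uses $L$, $\lambda$ and the classes. It does not use the approximation errors, and so need not know which classes are correct.

Several ingredients are borrowed. Choosing forecasts so as to pass a given test is known as defensive forecasting (Levin, 1976; Sandroni, 2003; Vovk et al., 2005). Quadratic offsets appear in Rakhlin and Sridharan (2014), and influence functions are evaluated at sequential estimates in Luedtke and van der Laan (2016). Weak identification calls for an additional ingredient, the sets $U$ of size two. Errors in $\pi$ and $b$ distort the estimated exposure trend by their product, which may far exceed the trend itself. The paired losses make this distortion nearly orthogonal to the candidates for $\gamma$, $\beta$ and $s$, while charging each class at its own scale $\lambda_u$.

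\subsection{Error bound and multiply robust efficiency}

For two groups $u$ and $v$, let
\[
B(u,v)=\min\Big\{\frac{\lambda_u}{\lambda_v}\eps_u^2+a_u\eps_v,\ \frac{\lambda_v}{\lambda_u}\eps_v^2+a_v\eps_u\Big\}.
\]
When $\lambda_u=\lambda_v$, this is the expression that arises for the partially linear model in Gu (2026) and Hu and Simchi-Levi (2026). Put $\eps=\eps_\pi+\eps_b+\eps_\gamma+\eps_\beta$ and
\begin{equation}\label{eq:R}
R_n=\frac{B(\pi,b)}{\lambda}+B(\pi,\beta)+B(\gamma,\beta)+\min(\eps_\gamma,\eps_s)^2 .
\end{equation}
Write $\Pn$ for the average over subjects. Our first theorem replaces (\ref{eq:ye}).

\begin{theorem}\label{t:bound}
Under Assumptions~\ref{a:id}--\ref{a:reg}, there is a constant $C$ depending only on $L$ such that, for all $n$, $\lambda$, working classes and $q\in\Q$,
\[
E\big|\Pn q(X)(\hat\phi-\phi_0)\big|\le C\{R_n+\kappa^{-1}\min(1,\eps)\}.
\]
In particular, for the average treatment effect,
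\[
E\big|[\Pn\hat\phi]_L-\psi_0\big|\le C\min(1,\kappa^{-1}+R_n).
\]
\end{theorem}

We always have $B(u,v)\le2\eps_u\eps_v$. Hence, if $\lambda$ is fixed, the sign is constant and the classes consist of fits from an independent sample, Theorem~\ref{t:bound} returns a product bound of the form (\ref{eq:ye}). The gain is that a correct class for $u$ gives $B(u,v)\le(\lambda_u/\lambda_v)r_u^2$, however poorly $v$ is modeled. This leads to three models:
\begin{itemize}
\item[$\mathcal N_1$:] the classes for $\pi$ and $\gamma$ are correct.
\item[$\mathcal N_2$:] the classes for $\pi$, $\beta$ and $s$ are correct.
\item[$\mathcal N_3$:] the classes for $b$ and $\beta$ are correct, and so is the class for $\gamma$ or for $s$.
\end{itemize}
The models of Ye et al.\ (2020) specify $(\pi,\mu_D)$, $(\pi,\beta)$ and $(\mu_Y,\mu_D)$. The first and third determine everything required by $\mathcal N_1$ and $\mathcal N_3$, respectively. To the second we add the sign. They do not need it because they take a consistent estimator of $\beta_0$ as given. Section~\ref{sec:lower} shows that uniform consistency is impossible without it.

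\begin{assumption}\label{a:asy}
(a) (sequence of laws) The law of $X$ and the functions $\pi_0,b_0,\gamma_0,\beta_0$ do not depend on $n$, and $\kappa\to\infty$.\\
(b) (multiple robustness) The five working classes are fixed Donsker classes, and at least one of $\mathcal N_1,\mathcal N_2,\mathcal N_3$ holds.\\
(c) (working model) The weight $w$ is bounded and $M$ is nonsingular. Either (i) $\beta(v;\psi)=v^T\psi$ with $V$ bounded; or (ii) $\lambda$ is fixed, $\psi$ ranges over a compact convex set, $\psi_0$ is the unique minimizer and is interior, and $\beta(v;\psi)$ and its first three derivatives in $\psi$ are bounded.
\end{assumption}

In case (i), let $\Q$ contain 1 and the rescaled components of $w(v)v$. In case (ii), let it contain 1 and the rescaled components of $q(v;\psi)$ for $\psi$ in a minimal $1/n$-net. Before computing $\hat\psi$, we add to each of $\F_\pi,\F_b,\F_\gamma,\F_\beta$ the first $\lceil\kappa\rceil$ terms of a fixed enumeration of the step functions with finitely many rational boxes and rational values in $[-L,L]$. This makes the forecasts of the misspecified functions consistent, though at no guaranteed rate.

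Let $\Sigma_n=M^{-1}E\{\varphi(\psi_0)\varphi(\psi_0)^T\}M^{-1}$ be the efficiency bound at the $n$th law. Let $\hat\Sigma$ be its sample version, with $(\hat\phi_i,\hat\psi)$ in place of $(\phi_0,\psi_0)$.

\begin{theorem}\label{t:eff}
Under Assumptions~\ref{a:id}--\ref{a:asy},
\[
\hat\psi-\psi_0=M^{-1}\Pn\varphi(\psi_0)+o_p(1/\kappa).
\]
If the eigenvalues of $\lambda^2\Sigma_n$ are bounded away from zero, then
\[
\sqrt n\,\Sigma_n^{-1/2}(\hat\psi-\psi_0)\xrightarrow{d}N(0,I),
\]
and the same holds with $\hat\Sigma$ in place of $\Sigma_n$.
\end{theorem}

For a fixed law, this is the efficiency conclusion of Ye et al.\ (2020, Theorem 2) without the product-rate condition. For linear working models, including the average treatment effect, the conclusion persists for every sequence $\lambda\gg n^{-1/2}$. For example, under $\mathcal N_2$ the functions $b_0$ and $|\gamma_0|$ need only be measurable and satisfy Assumption~\ref{a:reg}. The proof uses Assumption~\ref{a:asy}(b) only to obtain $\kappa R_n\to0$ and $\eps\to0$, so growing classes are covered whenever these two limits hold.

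\section{Limits of Estimation under Weak Identification}
\label{sec:lower}

We now show that each term of (\ref{eq:R}) is needed. Let $\psi_0$ be the average treatment effect and $\Q=\{1\}$. For each of the five groups, fix bounds $\bar a_u\in[0,1]$ and $\bar r_u\in[2/(\lambda_u\sqrt n),1]$, and let $\bar R_n$ be (\ref{eq:R}) evaluated at these bounds. Given working classes, let $\mathcal D$ be the set of laws that satisfy Assumptions~\ref{a:id}--\ref{a:reg} and have $a_u\le\bar a_u$ and $r_u\le\bar r_u$ for all $u$.

\begin{theorem}\label{t:lower}
There are constants $c,C>0$ depending only on $L$ such that, for $\lambda\le1/8$,
\[
c\min(1,\kappa^{-1}+\bar R_n)\le\sup_{\text{classes}}\ \inf_{\check\psi}\ \sup_{P\in\mathcal D}E|\check\psi-\psi_0|\le C\min(1,\kappa^{-1}+\bar R_n),
\]
where the infimum is over all estimators. The lower bound holds with $X$ uniform on $[0,1]$, a binary outcome and finite classes.
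\end{theorem}

Three consequences follow. First, the condition $\kappa\to\infty$ is necessary. The proof gives the lower bound $c\min(1,1/\kappa)$ for every $\kappa$, even with constant nuisance functions.

Second, the list $\mathcal N_1,\mathcal N_2,\mathcal N_3$ is complete. Take $\bar a_u=0$ for the groups assumed correct and $\bar a_u=1$ for the others. If none of the three models is implied, some term of $\bar R_n$ is at least 1, and no estimator is uniformly consistent.

Third, there are two different limits on complexity. Consider $\mathcal N_2$ with a constant sign, $\bar a_b=\bar a_\gamma=1$, and complexities at most $k_\pi\le n$ and $k_\beta\le\kappa^2$. The minimax rate is
\[
\min\Big\{1,\ \frac1\kappa\Big(1+\frac{k_\pi}{\sqrt n}+\frac{k_\beta}{\kappa}\Big)\Big\}.
\]
A weaker instrument therefore calls for a simpler model of effect heterogeneity, but not for a simpler model of the cell probabilities.

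\section{Results and Discussion}
\label{sec:disc}

We have shown that the multiple robustness of instrumented DID extends from consistency to efficient inference with nonparametric models, and that it does so down to the boundary of weak identification. One estimator attains the minimax rate for all values of the approximation errors.

The results have limitations. Assumption~\ref{a:reg}(c) is a tail condition that Ye et al.\ (2020) do not impose, and our Donsker condition is placed on the nuisance classes rather than on the influence functions. The scale $\lambda$ must be known up to a constant factor. The lower bound concerns the worst classes of a given complexity, and particular classes may allow faster rates. Finally, the backward recursion defines the estimator but is not a practical algorithm. We leave efficient computation and adaptation to $\lambda$ open.

\section*{References}
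\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}
\hspace*{-1.5em}Bekker, P.~A. (1994). Alternative approximations to the distributions of instrumental variable estimators. \emph{Econometrica}, 62:657--681.

Benkeser, D., Carone, M., van der Laan, M.~J., and Gilbert, P.~B. (2017). Doubly robust nonparametric inference on the average treatment effect. \emph{Biometrika}, 104:863--880.

Cesa-Bianchi, N. and Shamir, O. (2011). Efficient online learning via randomized rounding. \emph{Advances in Neural Information Processing Systems}, 24.

Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Gu, Y., Yin, Q., Cai, T., and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hirshberg, D.~A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Annals of Statistics}, 49:3206--3227.

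Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

Kang, H. (2023). Discussion on ``Instrumented difference-in-differences''. \emph{Biometrics}, 79(2).

Levin, L.~A. (1976). Uniform tests of randomness. \emph{Soviet Mathematics Doklady}, 17:337--340.

Liu, L., Mukherjee, R., Newey, W.~K., and Robins, J.~M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Luedtke, A.~R. and van der Laan, M.~J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Annals of Statistics}, 44:713--742.

Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

Raaschou-Pedersen, J.~S. (2026). Doubly robust instrumented difference-in-differences. arXiv:2605.03699.

Rakhlin, A. and Sridharan, K. (2014). Online nonparametric regression. arXiv:1402.2594.

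Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics}, 3:1305--1321.

Sandroni, A. (2003). The reproducible properties of correct forecasts. \emph{International Journal of Game Theory}, 32:151--159.

Stock, J.~H., Wright, J.~H., and Yogo, M. (2002). A survey of weak instruments and weak identification in generalized method of moments. \emph{Journal of Business \& Economic Statistics}, 20:518--529.

van der Laan, L., Luedtke, A., and Carone, M. (2024). Doubly robust inference via calibration. arXiv:2411.02771.

van der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Vo, T.-T., Ye, T., Ertefaie, A., Roy, S., Flory, J., Hennessy, S., Vansteelandt, S., and Small, D.~S. (2024). Structural mean models for instrumented difference-in-differences. \emph{Electronic Journal of Statistics}, 18:5132--5155.

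Vovk, V., Takemura, A., and Shafer, G. (2005). Defensive forecasting. \emph{Proceedings of AISTATS}.

Wang, L. and Tchetgen Tchetgen, E. (2018). Bounded, efficient and multiply robust estimation of average treatment effects using instrumental variables. \emph{Journal of the Royal Statistical Society, Series B}, 80:531--550.

Ye, T., Ertefaie, A., Flory, J., Hennessy, S., and Small, D.~S. (2020). Instrumented difference-in-differences. arXiv:2011.03593.

Ye, T., Ertefaie, A., Flory, J., Hennessy, S., and Small, D.~S. (2023). Instrumented difference-in-differences. \emph{Biometrics}, 79:569--581.

Zhao, P. and Cui, Y. (2025). A semiparametric instrumented difference-in-differences approach to policy learning. \emph{Biometrika}, 112.

\endgroup

\newpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
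\begin{center}{\Large\bf Supplementary Materials}\end{center}

\section{Additional Results on Sequential Calibration}

\subsection{A maximal inequality with two scales}

Write $z\preceq KN$ if $Ef(z)\le Ef(KN)$ for all convex $f$. We use two consequences of Jensen's inequality: $Ef(cN)$ is nondecreasing in $|c|$ for convex $f$, and a centered variable $z$ with $|z|\le c$ satisfies $z\preceq2cN$. We also use three standard facts (Vershynin, 2018, Chapters 5 and 7).
\begin{itemize}
\item (Sudakov) A set $A$ can be covered by at most $\exp\{C\Gamma(A)^2/\rho^2\}$ balls of radius $\rho$.
\item (Sudakov--Fernique) The expected supremum of a centered Gaussian process is monotone in the variances of its increments.
\item (Concentration) If $m$ sets lie in the centered ball of radius $\rho$, then $\Gamma$ of their union exceeds their largest $\Gamma$ by at most $\rho\sqrt{2\log m}$.
\end{itemize}
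Below, $|\cdot|$ is the Euclidean norm, and products of vectors are coordinatewise.

\begin{lemma}\label{l:max}
Let $K\geq1$, and let $z_1,\dots,z_n$ be adapted, with $z_i\preceq KN$ given the past. Let $\Q\subset[-1,1]^n$ be finite and nonrandom, and let $m\in\{1,2\}$. For $l\le m$, let $A_l\subset[-K,K]^n$ be nonrandom, let $u_l\in[-K,K]^n$ be predictable, let $\alpha_l\in(0,1]$, and put $k_l=\log(e|\Q|)+H(\alpha_lA_l)$. Then
\[
E\sup_{q\in\Q,\,a_l\in A_l}\Big(\Big|\sum_iq_iz_i\prod_l(a_{li}-u_{li})\Big|-\theta\sum_l\alpha_l|a_l-u_l|^2\Big)_+\le CW,\qquad W=\sum_l\frac{k_l}{\alpha_l},
\]
where $C$ depends only on $K$ and $\theta$.
\end{lemma}

\begin{proof}
By the definition of $H$, the set $\alpha_lA_l$ is covered by at most $e^{k_l}$ translates of a set with $\Gamma\le k_l$. Cover that set by $e^{Ck_l}$ balls of radius $\sqrt{k_l}$. This partitions $A_l$ into at most $e^{Ck_l}$ pieces. Choose a point in each piece, and let $a_l^\circ$ be the point chosen in the piece of $a_l$. The set $\mathcal R_l=\{a_l-a_l^\circ\}$ contains $0$, lies in $[-2K,2K]^n$, and satisfies
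\begin{equation}\label{eq:res}
\Gamma(\mathcal R_l)\le2k_l/\alpha_l,\qquad \sup_{\rho\in\mathcal R_l}|\rho|^2\le4k_l/\alpha_l^2 .
\end{equation}
Since $|a_l-u_l|^2\geq|a_l^\circ-u_l|^2/2-4k_l/\alpha_l^2$, we may replace the offset by $(\theta/2)\sum_l\alpha_l|a_l^\circ-u_l|^2$ at a cost of $4\theta W$.

Expand the product into terms indexed by $S\subset\{1,\dots,m\}$:
\[
\sum_iz_iv_i\rho_i,\qquad v=q\prod_{l\in S}(a_l^\circ-u_l),\qquad \rho=\prod_{l\notin S}(a_l-a_l^\circ).
\]

\emph{Empty $S$.} The vectors $q\rho$ range over a nonrandom set. By convexity we may replace $z_n,\dots,z_1$ in turn by $KN_n,\dots,KN_1$. The set of vectors $\rho$ has $\Gamma\le CW$. For $m=1$ this is (\ref{eq:res}). For $m=2$ it follows from Sudakov--Fernique, because the set contains $0$ and
\[
|\rho_1\rho_2-\rho_1'\rho_2'|^2\le8K^2(|\rho_1-\rho_1'|^2+|\rho_2-\rho_2'|^2).
\]
Multiplication by a fixed $q$ does not increase $\Gamma$. The radius is at most $C\sqrt{k_1}/\alpha_1$ and $\log|\Q|\le k_1$, so the union over $q$ adds at most $CW$. This term therefore has expected absolute supremum at most $CW$.

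\emph{Nonempty $S$.} Let $l\in S$ have the largest $k_l$. Then $v$ ranges over at most $e^{Ck_l}$ predictable sequences, and $|v|^2\le4K^2|a_l^\circ-u_l|^2$. We claim that for each $v$,
\begin{equation}\label{eq:dom}
\sup_\rho\Big|\sum_iz_iv_i\rho_i\Big|\le CW+|\mathsf M(v)|,
\end{equation}
where $\mathsf M(v)$ is a sum of martingale differences whose $i$th term, given the past, is a $2K|v_i|$-Lipschitz function of $z_i$.

If $S$ contains all indices, then $\rho=1$ and the claim is immediate. Otherwise $m=2$, $|v_i|\le2K$, and $\rho$ ranges over one of the sets in (\ref{eq:res}). Following the random playout idea of Cesa-Bianchi and Shamir (2011), put
\[
F_i=E_N\sup_\rho\Big|\sum_{j\le i}z_jv_j\rho_j+2K^2\sum_{j>i}N_j\rho_j\Big| .
\]
As a function of $z_i$, this is convex and $2K|v_i|$-Lipschitz. Because $v_iz_i\preceq2K^2N$ given the past, $E(F_i\mid\text{past})\le F_{i-1}$. Hence $F_n\le F_0+\sum_i\{F_i-E(F_i\mid\text{past})\}$, and $F_0\le CW$. This proves (\ref{eq:dom}).

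If $f$ is $c$-Lipschitz and $z'$ is an independent copy of $z\preceq KN$, then
\[
Ee^{t\{f(z)-Ef(z)\}}\le E\cosh[t\{f(z)-f(z')\}]\le E\cosh\{tc(z-z')\}\le e^{t^2c^2K^2}.
\]
Thus $\exp\{\pm t\mathsf M(v)-4K^4t^2|v|^2\}$ has mean at most 1. By Jensen's inequality, for $t>0$,
\[
E\max_v\big(|\mathsf M(v)|-4K^4t|v|^2\big)_+\le t^{-1}\log(1+2e^{Ck_l}).
\]
Take $t=\theta\alpha_l/(128K^6)$. The right side is at most $CW$, and $4K^4t|v|^2\le(\theta/8)\alpha_l|a_l^\circ-u_l|^2$. There are at most three nonempty sets $S$, so the offset absorbs these quadratic terms.
\end{proof}

\subsection{Calibration of the forecasts}

From here to the end of the proof of Theorem~\ref{t:bound}, $C$ and the constants in $O(\cdot)$ depend only on $L$. We suppress the subject index, writing $u$ for $u(p_i)$ and $f_u$ for $f_u(X_i)$. All coordinates and $\iota$ are bounded by $C$. The past at step $i$ consists of all covariates and $O_1,\dots,O_{i-1}$. Let $\bar e$ be the true conditional mean of a residual $e$ given the past. For a random sequence $h=(h_i)$, put
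\[
\|h\|^2=E\Pn h^2,\qquad \langle h\rangle=\max_{q\in\Q}E|\Pn qh| .
\]
Then $\langle\cdot\rangle$ is a seminorm, and $E\Pn h\le\langle h\rangle\le E\Pn|h|$.

\begin{lemma}\label{l:cal}
Problem (\ref{eq:vi}) has a solution. Under Assumption~\ref{a:reg}, for all $e\in\mathcal E$, all sets $U$ of one or two coordinates, and all fixed $f_u\in\F_u$,
\begin{equation}\label{eq:cal}
\Big\langle\bar e\prod_{u\in U}(f_u-u)\Big\rangle\le\sum_{u\in U}\lambda_u\big(2\theta\|f_u-u\|^2+Cr_u^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Condition on the covariates. Each residual is affine in $Y$. Hence, with the forecasts held fixed, $\ell$ is convex and Lipschitz in $(Y_1,\dots,Y_n)$. It is also Lipschitz in the forecasts, with a constant that may depend on $n$ and $\lambda$ and grows at most linearly in $\sum_i|Y_i|$. Averaging and maximizing preserve these properties, so each $\Phi_i$ has them.

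It follows that the map sending $p$ to the Euclidean projection of $p+\Psi_i(\mathbf h,p,\cdot)$ onto $\mathcal P$ is continuous. By Brouwer's theorem it has a fixed point, and its fixed points are exactly the solutions of (\ref{eq:vi}). They form a compact set, whose lexicographic minimum is a measurable selection.

Consider an artificial experiment in which $p_i$ is the maximizer defining $\Phi_{i-1}$, and subject $i$ is drawn from $p_i$ with $LN$ added to the outcome. The expected loss in this experiment is $\Phi_0$. Given the past, each residual is a bounded centered function of the draw from $p_i$, plus a bounded multiple of the independent $N$. It is therefore $\preceq CN$. Lemma~\ref{l:max} applies to every $\ell_{e,U}$ and gives $\Phi_0\le C$.

Now return to the true law. Let $p_i^*\in\mathcal P$ have the true law of $(G,D)$ given $X_i$ and the true mean of $Y$ given $(G,D,X_i)$. Convexity in $Y_i$ and Assumption~\ref{a:reg}(b)--(c) give the first inequality below, and (\ref{eq:vi}) gives the second:
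\[
E(\Phi_i\mid\text{past})\le\sum_op_i^*(o)\Psi_i(\mathbf h,p_i,o)\le\sum_op_i(o)\Psi_i(\mathbf h,p_i,o)\le\Phi_{i-1}.
\]
Thus the conditional mean of $\ell$ is at most $C$. Averaging over the covariates yields $E\ell_{e,U}/n\le C\sum_{u\in U}\lambda_ur_u^2$. This is (\ref{eq:cal}) with $e$ in place of $\bar e$ and $\theta$ in place of $2\theta$.

Finally, $e-\bar e$ is a martingale difference with conditional variance at most $C$. For any $u\in U$, its contribution is at most
\[
Cn^{-1/2}\|f_u-u\|\le\theta\lambda_u\|f_u-u\|^2+C/(n\lambda_u),
\]
and $1/(n\lambda_u)\le\lambda_ur_u^2$.
\end{proof}

\section{Technical Proofs}

\subsection{Proof of Theorem~\ref{t:bound}}

Write $\Delta u=u_0(X_i)-u(p_i)$. For each coordinate choose $f_u\in\F_u$ with $\|f_u-u_0\|\le a_u$. If the infimum is not attained, enlarge $a_u$ slightly and pass to the limit at the end; the estimator does not depend on this choice. We repeatedly use
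\begin{equation}\label{eq:B}
\frac{\lambda_u}{\lambda_v}\eps_u^2+a_u\eps_v\le2B(u,v)\quad\text{if }\lambda_u\eps_u\le\lambda_v\eps_v .
\end{equation}
Indeed, the left side is the first entry of the minimum defining $B$. It is at most $2\eps_u\eps_v$, which is at most twice the second entry.

\medskip\noindent\emph{Step 1: accuracy for $\pi$ and $b$.}
We begin with a general observation. Suppose that $m=\rho\Delta u+O(h)$, where $1/(2L^3)\le\rho\le C$ and $h\geq0$, and that $\langle(f_u-u)m\rangle\le40\theta\|f_u-u\|^2+S$. We have $2(f_u-u)\Delta u\geq(f_u-u)^2-(f_u-u_0)^2$ and $40\theta<1/(4L^3)$. Therefore
\begin{equation}\label{eq:acc}
\|f_u-u\|^2+\|\Delta u\|^2\le C(a_u^2+S+E\Pn h).
\end{equation}

Let $\omega_g=\pi_{g0}/\pi_g=1+\Delta\pi_g/\pi_g$, which lies in $[1/L,L]$. Then
\begin{equation}\label{eq:means}
\bar e_{\pi_g}=\Delta\pi_g,\qquad \bar e_{\mu_{Jg}}=\omega_g\Delta\mu_{Jg}.
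\end{equation}
By (\ref{eq:cal}) and (\ref{eq:acc}), every coordinate $u$ of $\pi$ or $b$ satisfies $\|f_u-u\|+\|\Delta u\|\le C\eps_u$.

\medskip\noindent\emph{Step 2: removing the distortion of the trends.}
Put $\omega=\omega_\star$, $\eta_{D0}=\gamma_0$, $\eta_{Y0}=\gamma_0\beta_0$ and $m_J=\omega(\eta_{J0}-\eta_J)$. By (\ref{eq:means}),
\begin{equation}\label{eq:Q}
\sum_g\chi_g\bar e_{\mu_{Jg}}=\lambda m_J+Q_J,\qquad Q_J=\sum_{g\ne\star}\chi_g\Big(\frac{\Delta\pi_g}{\pi_g}-\frac{\Delta\pi_\star}{\pi_\star}\Big)\Delta\mu_{Jg}.
\end{equation}
Thus $Q_J$ is a sum of six terms $\pm\Delta u\Delta u'/\pi_g$, with one factor from $\pi$ and one from $b$. Label them so that $\eps_u\le\eps_{u'}$. If $u$ belongs to $b$, then $\Delta u\Delta u'=\Delta u\,\bar e_{u'}$. If $u$ belongs to $\pi$, the same holds up to $O(|\Delta\pi|^2)$. In both cases Step 1 and Cauchy--Schwarz give
\[
E\Pn\big|\Delta u\Delta u'-(f_u-u)\bar e_{u'}\big|\le C(\eps_u^2+a_u\eps_{u'})\le CB(\pi,b).
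\]
Let $\Lambda=B(\pi,b)/\lambda$ and $\nu\in\mathcal W$. Applying (\ref{eq:cal}) with $U=\{u\}$ gives
\begin{equation}\label{eq:Qb}
\langle\nu Q_J\rangle\le C\lambda\Lambda .
\end{equation}
For $v\in\{\gamma,\beta,s,\xi_D,\xi_Y\}$, the factor $f_v-v$ is bounded. Applying (\ref{eq:cal}) with $U=\{u,v\}$ to each of the six terms gives
\[
\langle\nu(f_v-v)Q_J\rangle\le\lambda\{12\theta\|f_v-v\|^2+C(r_v^2+\Lambda)\}.
\]
Now apply (\ref{eq:cal}) with $U=\{v\}$ to the four residuals on the left of (\ref{eq:Q}), subtract, and divide by $\lambda$:
\begin{equation}\label{eq:key}
\langle\nu(f_v-v)m_J\rangle\le20\theta\|f_v-v\|^2+C(r_v^2+\Lambda).
\end{equation}

\medskip\noindent\emph{Step 3: size and sign of the forecast trends.}
Let $h_J=|\xi_J|(|\eta_J|-L^2)_+$ and $h=h_D+h_Y$. Then $h_J\geq\xi_J^2$ and $|\eta_J-[\eta_J]_{L^2+1}|\le h_J$. Since $|\eta_{J0}|\le L^2$, we also have $-\xi_Jm_J\geq h_J/L$. Taking $v=\xi_J$ and $\nu=1$ in (\ref{eq:key}) gives
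\[
E\Pn h\le C(r_\xi^2+\Lambda),\qquad\text{where } r_\xi\le\min(r_\gamma,r_s).
\]
Next, $m_D=\omega\Delta\gamma+O(h)$. Hence (\ref{eq:key}) and (\ref{eq:acc}) give
\begin{equation}\label{eq:gam}
\|f_\gamma-\gamma\|^2+\|\Delta\gamma\|^2\le C(\eps_\gamma^2+\Lambda).
\end{equation}
Because $s=[\gamma]_1$ and $s_0=[\gamma_0]_1$, we have $|\Delta s|\le|\Delta\gamma|$ and $\Delta s\Delta\gamma\geq(\Delta s)^2$. Because $f_s$ and $s_0$ are signs, $|f_s-s_0|=(f_s-s_0)^2/2$. It follows that
\[
(f_s-s)m_D\geq(\Delta s)^2/L-C(f_s-s_0)^2-Ch,
\]
and (\ref{eq:key}) gives $\|\Delta s\|^2\le C(\eps_s^2+\Lambda)$. Put $\zeta=h+(\Delta s)^2$. Combining the two bounds on $\Delta s$,
\begin{equation}\label{eq:zeta}
E\Pn\zeta\le C\Lambda',\qquad \Lambda'=\Lambda+\min(\eps_\gamma,\eps_s)^2\le R_n .
\end{equation}

\medskip\noindent\emph{Step 4: accuracy for $\beta$.}
Call a subject regular if $\zeta<1/4$. For a regular subject, $|\eta_J|<L^2+1$ and $s_0\gamma>1/2$, so that $\eta_D=\gamma$, $\iota=1/\gamma$ and $\eta_Y=\gamma\beta$. For any other subject, a quantity that is $O(1+h)$ is $O(\zeta)$. Consequently,
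\begin{equation}\label{eq:mb}
m_\beta:=\iota(m_Y-\beta m_D)=\rho\Delta\beta+O(\zeta),
\end{equation}
where $\rho=\omega\gamma_0/\gamma$ for regular subjects and $\rho=1$ otherwise. We have $1/(2L^3)\le\rho\le2L^2$. Apply (\ref{eq:key}) to the two terms of $m_\beta$, and then (\ref{eq:acc}), to obtain
\begin{equation}\label{eq:bet}
\|f_\beta-\beta\|^2+\|\Delta\beta\|^2\le C(\eps_\beta^2+\Lambda').
\end{equation}

\medskip\noindent\emph{Step 5: the bias.}
By (\ref{eq:Q}), the conditional mean of $\hat\phi-\phi_0$ given the past is
\[
\mathsf b=m_\beta-\Delta\beta+\iota(Q_Y-\beta Q_D)/\lambda .
\]
The last term has seminorm at most $C\Lambda$ by (\ref{eq:Qb}). For regular subjects, $\rho-1=\Delta\pi_\star/\pi_\star+\iota\omega\Delta\gamma$. Hence, for all subjects,
\begin{equation}\label{eq:T}
m_\beta-\Delta\beta=T_1+T_2+O(\zeta),\qquad T_1=\Delta\pi_\star\Delta\beta/\pi_\star,\quad T_2=\iota\omega\Delta\gamma\Delta\beta .
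\end{equation}
In the four cases below, the remainders are bounded by Cauchy--Schwarz, Step 1, (\ref{eq:gam}), (\ref{eq:zeta}) and (\ref{eq:bet}), together with $a\sqrt{\Lambda'}\le a^2+\Lambda'$.

If $\eps_\beta\le\eps_\gamma$, write
\[
T_2=\iota(f_\beta-\beta)m_D+O(\zeta+|f_\beta-\beta_0||\Delta\gamma|).
\]
Then (\ref{eq:key}) gives $\langle T_2\rangle\le C(\eps_\beta^2+a_\beta\eps_\gamma+\Lambda')$.

If $\eps_\gamma<\eps_\beta$, use $m_\beta=\omega\Delta\beta+O(|\Delta\gamma|+\zeta)$, which follows from (\ref{eq:mb}), to write
\[
T_2=\iota(f_\gamma-\gamma)m_\beta+O(\zeta+|f_\gamma-\gamma||\Delta\gamma|+|f_\gamma-\gamma_0||\Delta\beta|).
\]
Then (\ref{eq:key}) gives $\langle T_2\rangle\le C(\eps_\gamma^2+a_\gamma\eps_\beta+\Lambda')$.

If $\lambda\eps_\beta\le\eps_\pi$, write
\[
T_1=(f_\beta-\beta)\bar e_{\pi_\star}/\pi_\star+O(|f_\beta-\beta_0||\Delta\pi|).
\]
Then (\ref{eq:cal}) gives $\langle T_1\rangle\le C(\lambda\eps_\beta^2+a_\beta\eps_\pi+\Lambda')$.

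If $\eps_\pi<\lambda\eps_\beta$, note that $Q_J=O(|\Delta\pi|)$. By (\ref{eq:Q}) and (\ref{eq:T}),
\[
\Delta\beta=\frac{\iota}{\lambda}\sum_g\chi_g(\bar e_{\mu_{Yg}}-\beta\bar e_{\mu_{Dg}})+O\big(|\Delta\pi|/\lambda+|\Delta\gamma\Delta\beta|+\zeta\big).
\]
Insert this in the first term of
\[
T_1=(f_{\pi_\star}-\pi_\star)\Delta\beta/\pi_\star+O(|f_{\pi_\star}-\pi_{\star0}||\Delta\beta|),
\]
and apply (\ref{eq:cal}) with $U=\{\pi_\star\}$. Since $\|\Delta\gamma\Delta\beta\|\le C\min(\|\Delta\gamma\|,\|\Delta\beta\|)$, we get
\[
\langle T_1\rangle\le C\{\eps_\pi^2/\lambda+a_\pi\eps_\beta+\min(\eps_\gamma,\eps_\beta)^2+\Lambda'\}.
\]
Here $\min(\eps_\gamma,\eps_\beta)^2\le B(\gamma,\beta)$. By (\ref{eq:B}), all cases yield $\langle\mathsf b\rangle\le CR_n$.

\medskip\noindent\emph{Step 6: the variance.}
For a regular subject,
\[
\mu_{D\star}=\lambda\gamma-\sum_{g\ne\star}\chi_g\mu_{Dg},\qquad \mu_{Y\star}=\lambda\gamma\beta-\sum_{g\ne\star}\chi_g\mu_{Yg},\qquad \iota=1/\gamma .
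\]
The true values satisfy the same relations. Therefore
\[
\lambda|\hat\phi-\phi_0|\le C(1+|Y|)(|\Delta\pi|+|\Delta b|+|\Delta\gamma|+|\Delta\beta|).
\]
For every subject, $\lambda|\hat\phi-\phi_0|\le C(1+|Y|)$, and $E(Y^2\mid\text{past})\le C$. Regularity is determined by the past, and by (\ref{eq:zeta}) the expected fraction of subjects that are not regular is at most $CR_n$. Hence
\begin{equation}\label{eq:L2}
\lambda^2\|\hat\phi-\phi_0\|^2\le C\min(1,\eps^2+R_n).
\end{equation}
The terms $\hat\phi-\phi_0-\mathsf b$ are martingale differences, so
\[
\langle\hat\phi-\phi_0-\mathsf b\rangle\le C\kappa^{-1}\{\min(1,\eps)+R_n^{1/2}\}.
\]
Finally, $R_n\geq\min(r_\gamma,r_s)^2\geq\kappa^{-2}$, so $\kappa^{-1}R_n^{1/2}\le R_n$. This proves the first claim. The second follows because $\Pn\phi_0$ has mean $\psi_0\in[-L,L]$ and variance at most $C/\kappa^2$. \qed

\subsection{Proof of Theorem~\ref{t:eff}}

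A uniformly bounded Donsker class $\F$ is totally bounded in $L_2$ and satisfies
\[
\lim_{\rho\downarrow0}\limsup_n n^{-1/2}E\sup_{f,f'\in\F:\,\|f-f'\|_2\le\rho}\Big|\sum_iN_i(f-f')(X_i)\Big|=0;
\]
see van der Vaart and Wellner (1996, Lemmas 2.3.6, 2.3.11 and 2.9.1). Use a fixed $\rho$-net in the definition of $H$, let $n\to\infty$, and then let $\rho\downarrow0$. Since $\lambda_u\sqrt n\geq\kappa\to\infty$, the expected value of $H$ in the definition of $k_u$ is $o(\lambda_u\sqrt n)$.

The added step functions increase $H$ by at most $\log(1+\lceil\kappa\rceil)$. Also, $\log|\Q|$ is $O(1)$ in case (i), and is $O(\log n)$ in case (ii), where $\lambda$ is fixed. Thus $Ek_u=o(\lambda_u\sqrt n)$, that is,
\[
(r_\pi^2+r_b^2)/\lambda+r_\gamma^2+r_\beta^2+r_s^2=o(1/\kappa).
\]
Under each of $\mathcal N_1,\mathcal N_2,\mathcal N_3$, each of the pairs $(\pi,b)$, $(\pi,\beta)$, $(\gamma,\beta)$ and $(\gamma,s)$ contains a correct class. Hence $R_n$ is at most twice the left side, and $\kappa R_n\to0$. The step functions are $L_2$-dense among functions bounded by $L$, and the true functions are fixed, so $\eps\to0$. Theorem~\ref{t:bound} and (\ref{eq:L2}) now give
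\begin{equation}\label{eq:two}
\langle\hat\phi-\phi_0\rangle=o(1/\kappa),\qquad \lambda\|\hat\phi-\phi_0\|=o(1).
\end{equation}

In case (i), with probability tending to one,
\[
\hat\psi-\psi_0=(\Pn wVV^T)^{-1}\{\Pn\varphi(\psi_0)+\Pn wV(\hat\phi-\phi_0)\}.
\]
The expansion follows from (\ref{eq:two}), $\Pn wVV^T\to M$ and $\Pn\varphi(\psi_0)=O_p(1/\kappa)$.

In case (ii), $\hat\psi$ minimizes $\Pn w\{\beta(V;\psi)^2/2-\beta(V;\psi)\hat\phi\}$. Here $\Pn|\hat\phi-\phi_0|=o_p(1)$. Compactness and the derivative bounds then show that this criterion and its Hessian converge uniformly in probability to their population versions with $\beta_0(X)$ in place of $\hat\phi$. Hence $\hat\psi$ is consistent, and the limiting Hessian at $\psi_0$ is $M$. Applying (\ref{eq:two}) at the net point nearest to $\psi_0$ shows that the gradient at $\psi_0$ is $-\Pn\varphi(\psi_0)+o_p(n^{-1/2})$. A Taylor expansion of the gradient gives the claim.

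In both cases $\lambda\varphi(\psi_0)$ is centered and has bounded fourth moments, so Lyapunov's theorem gives the normal limit. The same moment bound, the second part of (\ref{eq:two}) and the consistency of $\hat\psi$ give $\lambda^2(\hat\Sigma-\Sigma_n)\to0$ in probability. Slutsky's theorem completes the proof. \qed

\subsection{Proof of Theorem~\ref{t:lower}}

The upper bound follows from Theorem~\ref{t:bound}, because $R_n$ is nondecreasing in every $a_u$ and $r_u$. For the lower bound it suffices to treat $1/\kappa$ and the four terms of $\bar R_n$ separately. We use mixtures in the tradition of Robins et al.\ (2009). Placing orthogonal functions inside or outside a working class is the device of Hu and Simchi-Levi (2026). Write $\bar\eps_u=\bar a_u+\bar r_u\le2$.

\medskip\noindent\emph{Step 1: a family of laws.}
Let $X$ be uniform on $[0,1]$ and $Y\in\{-1,1\}$. Define a law $p(\pi_\star,\mu,\gamma,\beta)$ of $(G,D,Y)$ by
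\begin{gather*}
\pi_{(0,0)}=\tfrac12-\pi_\star,\quad \pi_{(0,1)}=\pi_{(1,0)}=\tfrac14,\quad \mu_{Dg}=\tfrac12+\lambda\gamma I(g=\star),\\
\mu_{Y(0,0)}=\mu,\quad \mu_{Y(0,1)}=\mu_{Y(1,0)}=0,\quad \mu_{Y\star}=\lambda\gamma\beta-\mu,\\
P(D=d,Y=y\mid G=g)=\{1+(2\mu_{Dg}-1)(2d-1)+\mu_{Yg}\,y\}/4 .
\end{gather*}
It has $\delta_D=\lambda\gamma$ and $\delta_Y=\lambda\gamma\beta$. The base law is $p(1/4,0,2,0)$. Every law that we place in $\mathcal D$ has conditional laws of this form, with $|\pi_\star-1/4|\le1/8$, $1\le|\gamma|\le3$ and $|\beta|\le1$. It therefore satisfies Assumption~\ref{a:reg}.

Such a law also arises from potential outcomes that satisfy Assumption~\ref{a:id}. Given $X$, draw a fair sign $\sigma$ and set $D_0^{(1)}=1-D_0^{(0)}=(1+\sigma)/2$. Draw a sign $\tilde Y_{10}$ with $E(\tilde Y_{10}\mid\sigma)=\beta\sigma$. Independently draw $G$, $\tilde Y_{00}$, $\tilde Y_{01}$, $D_1^{(0)}$ and $(D_1^{(1)},\tilde Y_{11})$, so that $(D_t^{(z)},\tilde Y_{tz})$ has the law of $(D,Y)$ in cell $(t,z)$. Define
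\[
A_1=\beta,\quad A_0=\sigma\Big\{\beta(D_1^{(1)}-D_1^{(0)})-\sum_g\chi_g\tilde Y_g\Big\},\quad Y_t^{(d)}=\tilde Y_{tZ}+(d-D_t^{(Z)})A_t .
\]
The effects $A_0$ and $A_1$ both have mean $\beta$, and $A_1$ is constant. Moreover, $D_0^{(1)}-D_0^{(0)}=\sigma$ and $\operatorname{Cov}(\sigma,A_0)=\beta\delta_D-\delta_Y=0$. By the definition of $A_0$, the trend $Y_1^{(0)}-Y_0^{(0)}$ takes the same value for $Z=0$ and $Z=1$. Thus Assumption~\ref{a:id} holds.

\medskip\noindent\emph{Step 2: testing, and the term $1/\kappa$.}
We use Le Cam's bound in the following form. Suppose that $\psi_0$ is constant on each of two finite subsets of $\mathcal D$, and that mixtures of their $n$-fold products are within total variation distance $1/4$. Then the minimax risk is at least $3/8$ of the difference between the two values of $\psi_0$.

Compare the base law with $p(1/4,0,2,\beta)$ for $\beta=c\min(1,1/\kappa)$, using classes of at most two constants. The $\chi^2$ divergence per observation is $O(\lambda^2\beta^2)=O(c^2/n)$. For small $c$ this gives a lower bound of order $\min(1,1/\kappa)$.

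For the other terms, let $h_1,h_2,\dots$ be the Rademacher functions on $[0,1]$, which are centered, orthonormal and take values $\pm1$. Given $t>0$, put $m=\lceil\exp(nt^2/16)\rceil$. Suppose that the likelihood ratios $\mathsf L_j=dP_j/dP_0$ satisfy $E_0\mathsf L_j\mathsf L_k=1+xI(j=k)$ with $x\le t^2/256$. By convexity of the exponential,
\begin{equation}\label{eq:chi}
\chi^2\Big(\frac1m\sum_{j=1}^mP_j^n,\ P_0^n\Big)=\frac{(1+x)^n-1}{m}\le\frac{e^{nt^2/16}-1}{16m}\le\frac1{16},
\end{equation}
so the total variation distance is at most $1/8$.

Since $k=n\lambda_u^2\bar r_u^2\geq4$, a class of at most three functions always has $r_u\le\bar r_u$. So does a class of at most $2m+3$ functions if $t\le2\lambda_u\bar r_u$, because $1+\log(2e^{k/4}+5)\le k$.

\medskip\noindent\emph{Step 3: the three pairs.}
Let $\{u,v\}$ be $\{\pi,b\}$, $\{\pi,\beta\}$ or $\{\gamma,\beta\}$, labeled so that $\lambda_u\bar\eps_u\le\lambda_v\bar\eps_v$. Consider the two choices
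\[
(t_u,t_v)=(\bar\eps_u,\ \lambda_u\bar\eps_u/\lambda_v)\qquad\text{and}\qquad(t_u,t_v)=(\bar a_u,\ \bar\eps_v).
\]
For one of them, $t_ut_v$ is at least half of $B(u,v)$ evaluated at the bounds. Fix that choice and let $t=\max(\lambda_ut_u,\lambda_vt_v)$. Since $\bar\eps\le2\max(\bar a,\bar r)$, each $u'\in\{u,v\}$ satisfies
\begin{equation}\label{eq:alt}
t_{u'}\le2\bar a_{u'}\qquad\text{or}\qquad t\le2\lambda_{u'}\bar r_{u'} .
\end{equation}
Set $\tau_u=ct_u$ and $\tau_v=ct_v$ with $c\le1/16$, and set the other two amplitudes to zero. For the pair $\{\pi,b\}$, if $4\tau_\pi\tau_b>\lambda$, reduce $\tau_b$ until equality holds. Let
\[
p^{\pm}=p(1/4\pm\tau_\pi,\ \pm\tau_b,\ 2\pm\tau_\gamma,\ \pm\tau_\beta).
\]
Direct calculation shows that $\bar p=(p^++p^-)/2$ equals $p(1/4,-4\tau_\pi\tau_b,2,\bar\beta)$, where for the three pairs, respectively,
\[
\bar\beta=-4\tau_\pi\tau_b/\lambda,\qquad \bar\beta=4\tau_\pi\tau_\beta,\qquad \bar\beta=\tau_\gamma\tau_\beta/2 .
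\]
Let $P_0$ have conditional law $\bar p$ at every $x$. Let $P_j$ have conditional law $p^+$ or $p^-$ according to the sign of $h_j(x)$. The average treatment effect is $\bar\beta$ under $P_0$ and $0$ under every $P_j$.

All atoms of $p^\pm$ are at least $1/128$, and $|p^+-p^-|=O(ct)$. Since $\mathsf L_j=1+h_j(p^+-\bar p)/\bar p$, inequality (\ref{eq:chi}) holds for a small absolute constant $c$.

It remains to choose the classes. Put in each class the values of its components under the base law and under $P_0$; these are at most three constants. If the first alternative in (\ref{eq:alt}) holds, then $a_{u'}\le\tau_{u'}\le\bar a_{u'}$ under every $P_j$. Otherwise add the at most $2m$ nonconstant components that occur under $P_1,\dots,P_m$, which gives $a_{u'}=0$ and $r_{u'}\le\bar r_{u'}$. All of $P_0,\dots,P_m$ then belong to $\mathcal D$, and the risk is at least $3|\bar\beta|/8$. Up to constants, this gives the first three terms of $\bar R_n$, truncated at 1.

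\medskip\noindent\emph{Step 4: the sign.}
Let $t_0=\min(\bar\eps_\gamma,\bar\eps_s)$, $t=\lambda t_0$ and $\alpha=c^2t_0^2$, with $c\le1/96$. For $\vartheta\in\{0,1\}$, let $P_{j,\vartheta}$ have conditional law $p(1/4,0,2h_j(x/\alpha),\vartheta)$ for $x\le\alpha$, and the base law elsewhere. Its average treatment effect is $\vartheta\alpha$.

Let $P_0$ have the uniform conditional law for $x\le\alpha$ and the base law elsewhere. It serves only as a reference measure. On $[0,\alpha]$, the ratio $dP_{j,\vartheta}/dP_0$ equals 1 plus $h_j(x/\alpha)$ times a conditionally centered function that is bounded by $6\lambda$ and does not depend on $j$. Elsewhere it equals 1. Since $36\lambda^2\alpha\le t^2/256$, inequality (\ref{eq:chi}) applies for each $\vartheta$. The two mixtures are therefore within total variation distance $1/4$.

Take constant classes for $\pi$ and $b$, and $\F_\beta=\{0,I_{[0,\alpha]}\}$. For $u\in\{\gamma,s\}$ there are two cases. If $t_0\le2\bar a_u$, use only the constant base value, so that $a_u\le4\sqrt\alpha\le\bar a_u$. Otherwise $t\le2\lambda\bar r_u$, and we use the $m$ true functions. Every $P_{j,\vartheta}$ then belongs to $\mathcal D$, and the risk is at least $3\alpha/8$. This gives the last term of $\bar R_n$. \qed

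\end{document}
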